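# The Derivation Complexity of Higher-Order Datalog on Unordered Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the order of Datalog programs is known to raise the complexity class that they express. We ask whether it also makes easy queries cheaper. We study negation-free Higher-Order Datalog on unordered databases, and measure cost by the size of the smallest ground derivation. For every $k\ge2$ and every constraint satisfaction problem with a fixed finite template, $k$-order programs and Frege refutations of depth $k-1$ with constant bottom fan-in simulate each other polynomially. This leads to three unconditional results. First, there is a polynomial-time query for which order $k+1$ is exponentially cheaper than order $k$ on a family of inputs, for every $k\ge2$. The queries with polynomial-size derivations form a strict hierarchy inside NP from order 2 upwards. Second, a finite-template constraint problem can be refuted at subexponential cost, at any order, only if first-order Datalog can refute it. Third, the optimal worst-case cost of refuting linear equations modulo 2 at order $k\ge2$ is $2^{n^{\Theta(1/k)}}$.

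**KEYWORDS:** Higher-Order Datalog, Proof Complexity, Constraint Satisfaction, Speed-Up.

## 1 Introduction

Higher-order constructs make restricted programming languages provably stronger. Jones (2001) showed this for read-only functional programs. Charalambidis et al. (2019) showed it for logic programs: on ordered inputs, $k$-order Datalog decides exactly the languages in $(k-1)$-EXPTIME. For $k\ge 2$, negation removes the need for an ordering (Charalambidis et al. 2025), and linear recursion with stratified negation gives the corresponding space classes (Charalambidis et al. 2026).

These theorems separate order $k+1$ from order $k\ge2$ by intractable queries. They do not say whether a programmer who cares about tractable queries gains anything from a higher order. Nor do they say which of the new queries can be answered at a reasonable cost. Both questions call for lower bounds that hold for every program of a given order.

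We prove such bounds for the language of Charalambidis et al. (2019). The *cost* of accepting a database is the size of the smallest ground derivation of the answer, where derived atoms may be reused freely. Below, $k\ge2$ and $n$ is the number of elements of the database.

- **Order is proof depth.** Fix a finite structure $B$. For showing that a database has no homomorphism to $B$, $k$-order programs are polynomially equivalent to Frege refutations of depth $k-1$ with constant bottom fan-in (Theorem 1).
- **Every order gives an exponential speed-up.** There is a single PTIME query, definable at order 2, with the following property. For each $k$, some $(k+1)$-order program for it has polynomial cost on a family of databases on which every $k$-order program for it has cost at least $2^{n^\delta}$. Moreover, order $k+1$ defines strictly more queries at polynomial cost than order $k$, although all these queries lie in NP (Theorem 2).
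- **No order makes a new constraint problem feasible.** If first-order Datalog cannot express that there is no homomorphism to a finite $B$, then no program of any order expresses it at cost $2^{n^{o(1)}}$ (Theorem 3).
- **A natural query has no best program.** Unsolvability of linear equations modulo 2 has optimal worst-case cost $2^{n^{\Theta(1/k)}}$ at order $k$ (Theorem 4).

Two restrictions apply throughout. Programs have no negation, inequality or built-in order. Some such restriction is necessary, because on ordered strings first-order Datalog already decides all of PTIME. Also, cost counts the size of a derivation and not the time spent searching for it.

The first-order analogue of Theorem 1 is known: Datalog corresponds to resolution of bounded width, through the existential pebble game (Kolaitis and Vardi 2000; Atserias and Dalmau 2008). Grädel et al. (2019) relate other fixed-point logics to proof systems of bounded width or degree. The closest lower bound that we know is that of Dawar et al. (2008), for choiceless computation with sets of bounded rank. It rests on symmetry, whereas a derivation may make arbitrary choices. We take the hardness of particular formulas from Håstad (2020) and from Atserias and Ochremiak (2019). The speed-up also uses the big numbers of Jones (2001), in the relational form of Charalambidis et al. (2019).

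Section 2 recalls the language and defines derivations. Section 3 introduces refutations and states the theorems. Section 4 establishes the equivalence, Section 5 the speed-up, and Section 6 lists open questions. Appendix A proves one direction of the equivalence, and Appendix B the upper bound for linear equations.

## 2 Higher-Order Datalog and its Derivations

### 2.1 Syntax and Semantics

We follow Charalambidis et al. (2019). The base types are $\iota$ and $o$, both of order 0. A predicate type has the form $\rho_1\to\cdots\to\rho_n\to o$, where each $\rho_i$ is $\iota$ or a predicate type other than $o$. For $n\ge1$, its order exceeds the largest order of a $\rho_i$ by one. Terms are built from typed constants and variables by application. A *rule* has the form
$$\mathsf p\ V_1\cdots V_n\leftarrow E_1,\dots,E_m .$$
The $V_i$ are distinct variables, and every other variable of the rule has type $\iota$. Each $E_j$ is a term of type $o$ or an equation ($\approx$) between individual terms. Individual constants and repeated individual variables in heads abbreviate equations in the body.

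A program is a finite set of rules. It is *$k$-order* if its predicate constants have order at most $k$. Its *argument types* are $\iota$, the types of the arguments of its predicate constants, the types of their arguments, and so on. In a $k$-order program they have order at most $k-1$.

A *database* $A$ is a finite nonempty structure for a fixed finite set of first-order input predicates, which occur in no head. We identify it with its facts and write $|A|$ for its number of elements. The elements act as individual constants, distinct from those of the program.

In $\mathsf P\cup A$, the domain $[\![\iota]\!]$ consists of the elements of $A$ and the individual constants of $\mathsf P$. A predicate type denotes the set of *monotone* relations of that type, ordered by inclusion (Wadge 1991). There is a least model, and $\mathsf P$ *accepts* $A$ if the atom `accept` is true in it. Otherwise $\mathsf P$ *rejects* $A$. The query *defined* by $\mathsf P$ is the class of databases that it accepts.

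**Example 1.** The following second-order program defines non-3-colourability. The predicate `none` has no rules, and the second rule is repeated for `G` and `B`.

```
accept    ← bad none none none.
bad R G B ← (R X), (R Y), (edge X Y).
bad R G B ← (bad (add X R) G B), (bad R (add X G) B), (bad R G (add X B)).
add X R X.
add X R Y ← (R Y).
```

The program tries all colourings. Theorem 3 will show that no program of any order avoids an exponential cost for this query.

### 2.2 Derivations

An evaluator may represent a relation by a term, such as `(add a none)`, or by a list of tuples. We allow both.

**Definition 1.** A *table* of type $\iota$ is a member of $[\![\iota]\!]$. A table of an argument type $\rho_1\to\cdots\to\rho_n\to o$ is a finite set of *rows* $(g_1,\dots,g_n)$, where $g_i$ is a table of type $\rho_i$. It denotes the least monotone relation containing its rows. Tables may be used as constants in ground terms.

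**Definition 2.** A *derivation* of $\mathsf P$ from $A$ is a sequence $\alpha_1,\alpha_2,\dots$ of ground terms of type $o$, in which each $\alpha_t$ is justified in one of three ways.

1. *Fact.* It is a fact of $A$.
2. *Rule.* It is the head of a ground instance of a rule, whose equations have identical sides and whose other body atoms occur earlier.
3. *Lookup.* It is $H\,u_1\cdots u_n$, and there are tables $g_1,\dots,g_n$ such that each $u_i$ covers $g_i$. Moreover, either $H$ is a table with row $\bar g$, or $H$ is a predicate constant and $H\,\bar g$ occurs earlier.

Here $u$ *covers* $g$ if they are the same individual, or if they have a predicate type and $u\,\bar z$ occurs before step $t$ for every row $\bar z$ of $g$.

The *size* of a derivation is its number of atoms plus the number of rows of the distinct tables that occur in it, including nested ones. A derivation is *plain* if it has no lookups and no tables of predicate type.

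By induction, every derived atom is true in the least model. Conversely, every table-free ground atom that is true in the least model has a plain derivation (Charalambidis et al. 2017).

**Definition 3.** If $\mathsf P$ accepts $A$, its *cost* on $A$ is the least size of a derivation of `accept`. The class $\mathrm{Poly}_k$ consists of the queries defined by $k$-order programs whose cost on accepted databases is polynomial in $|A|$.

If we delete the atoms on which `accept` does not depend, each remaining atom is made from tables and subterms of a later atom by a bounded number of applications. With shared subterms, a derivation can therefore be written and checked in time polynomial in its size and $|A|$. Hence $\mathrm{Poly}_k\subseteq\mathrm{NP}$.

**Remark.** A successful SLD computation yields a plain derivation, and so does an evaluation that memoizes ground calls. Lookups model extensional evaluation, where a stored result is reused for all arguments that contain the stored relations. Our lower bounds allow lookups, while our upper bounds use plain derivations only. Procedures that memoize non-ground atoms are outside the model.

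## 3 Constraint Problems, Refutations, and the Cost of Programs

For a database $B$, let $\mathrm{NoHom}(B)$ be the class of databases with no homomorphism to $B$. This is the complement of the constraint satisfaction problem with template $B$. The template has *bounded width* if first-order Datalog defines $\mathrm{NoHom}(B)$.

For $a\in A$ and $b\in B$, the propositional variable $y_{a,b}$ says that $a$ is *not* mapped to $b$. A *literal* is a variable or an expression $\neg T$, where $T$ is a clause. A *clause* is a finite set of literals, read as their disjunction. So clauses are arbitrary formulas over $\vee$ and $\neg$. The set $\mathcal H(A,B)$ consists of the following *hypotheses*, which are satisfiable exactly when there is a homomorphism from $A$ to $B$:

- (H1) $\{\neg\{y_{a,b}\}: b\in B\}$, for $a\in A$;
- (H2) $\{y_{a,b},y_{a,b'}\}$, for $a\in A$ and $b\ne b'$;
- (H3) $\{y_{a_1,b_1},\dots,y_{a_n,b_n}\}$, when $R\,\bar a$ is a fact of $A$ and $R\,\bar b$ is not a fact of $B$.

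**Definition 4.** A *refutation* of $\mathcal H(A,B)$ is a sequence of clauses ending in $\emptyset$. Each clause is one of the following:

- a hypothesis;
- an instance $T\cup\{\neg T\}$ of *excluded middle*;
- a superset (*weakening*) of an earlier clause;
- the *cut* $C\cup C'$ of earlier clauses $C\cup\{\neg T\}$ and $C'\cup T$.

Its *size* is its number of symbols.

**Definition 5.** Fix $r\ge1$. A literal is *small* if it is a variable, or is $\neg T$ where $T$ has at most $r$ members, each of the form $y$ or $\neg\{y\}$. Small literals have depth 0. Any other literal $\neg T$ has the depth of $T$. The depth of a clause is the least $j\ge1$ that exceeds the depths of all its members. A *$(d,r)$-refutation* is one whose clauses have depth at most $d$.

This is Shoenfield's Frege system with disjunctions written as sets, restricted to depth $d$ and bottom fan-in $r$. For $d=1$ its lines are $r$-DNFs. Up to a polynomial change in size, a $(d,r)$-refutation is a Frege refutation of depth $O(d)$ in the usual sense (see Krajíček 2019).

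We often use *case analysis on $a$*: from the clauses $C\cup\{y_{a,b}\}$ for all $b\in B$, cuts with (H1) give $C$.

Let $Z$ be the database on $\{0,1\}$ in which the 4-ary predicate $e_c$, for $c\in\{0,1\}$, holds of the tuples with sum $c$ modulo 2. A database over $e_0,e_1$ is a system of linear equations, and its solutions are its homomorphisms to $Z$. For odd $w\ge 3$, let $T_w$ be the system whose elements are the $2w^2$ edges of the $w\times w$ torus, with one $e_1$-fact for the four edges at each vertex. Its equations sum to $0=1$. We use two published lower bounds.

**Fact 1** (Håstad 2020; sharpened by Håstad and Risse 2022). *There is $\gamma>0$ such that, for all fixed $d,r$ and all large odd $w$, every $(d,r)$-refutation of $\mathcal H(T_w,Z)$ has size at least $2^{n^{\gamma/d}}$, where $n=2w^2$.*

The published statement is that depth-$d$ Frege refutations of the Tseitin formula on the torus have size $\exp(w^{\Omega(1/d)})$. Substituting $x_a$ for $y_{a,0}$ and $\neg x_a$ for $y_{a,1}$ turns (H3) into that formula, and (H1) and (H2) into tautologies of constant size.

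**Fact 2** (Atserias and Ochremiak 2019). *If $B$ does not have bounded width, there is no fixed depth at which all unsatisfiable $\mathcal H(A,B)$ have Frege refutations of size $2^{|A|^{o(1)}}$.*

Our first theorem is proved in Section 4.

**Theorem 1.** *Let $k\ge2$ and let $B$ be a database.*

1. *For every $k$-order program that rejects $B$, there is an $r$ such that every derivation of `accept` from a database $A$ yields a $(k-1,r)$-refutation of $\mathcal H(A,B)$ whose size is polynomial in that of the derivation.*
2. *For every $r$, there is a $k$-order program defining $\mathrm{NoHom}(B)$ such that every $(k-1,r)$-refutation of $\mathcal H(A,B)$ yields a plain derivation of `accept` from $A$ whose size is polynomial in that of the refutation.*

For the speed-up, add a binary input predicate `arc` to $e_0,e_1$. Let $Q$ be the query "`arc` has a directed cycle, or the equations are unsolvable". It is in PTIME. By Theorem 1, a second-order program defines it. Section 5 proves the following.

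**Theorem 2.** *For every $k\ge2$ there are $\delta>0$ and databases $A_w\in Q$, of sizes tending to infinity, with the following properties.*

1. *Some $(k+1)$-order program defining $Q$ has polynomial cost on the $A_w$.*
2. *Every $k$-order program defining $Q$ has cost at least $2^{|A_w|^\delta}$ on $A_w$ for all large $w$.*

*Moreover, $\mathrm{Poly}_k\subsetneq\mathrm{Poly}_{k+1}$.*

The other two theorems follow from Theorem 1.

**Theorem 3.** *For every database $B$, the following are equivalent: (a) $B$ has bounded width; (b) $\mathrm{NoHom}(B)\in\mathrm{Poly}_k$ for some $k$; (c) a program of some order defines $\mathrm{NoHom}(B)$ at cost $2^{n^{o(1)}}$.*

*Proof.* A first-order program has polynomially many table-free ground atoms, so (a) implies (b). Clearly (b) implies (c). A program as in (c) rejects $B$, so Theorem 1(1) and Fact 2 give (a). ∎

The theorem applies to Example 1, since first-order Datalog does not define non-3-colourability (Dawar 1998).

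**Theorem 4.** *There is $\varepsilon>0$ such that the following holds for every $k\ge2$. Some $k$-order program defines $\mathrm{NoHom}(Z)$ at cost $2^{O(n^{1/(k-1)})}$. Every $k$-order program defining it has cost at least $2^{n^{\varepsilon/k}}$ on $T_w$ for all large odd $w$.*

*Proof.* Theorem 1(1) and Fact 1 give the lower bound. Theorem 1(2) and Lemma 6 in Appendix B give the upper bound. ∎

## 4 Higher-Order Datalog and Bounded-Depth Refutations

Theorem 1 consists of two lemmas. We state the first with its dependence on the domains, because Section 5 needs it.

**Lemma 1.** *Let $\mathsf P$ be a $k$-order program, $k\ge2$, whose rule lengths and type arities are at most $l$. Suppose that $\mathsf P$ rejects $B$. Let $D\ge2$ bound the size of $[\![\rho]\!]$ in $\mathsf P\cup B$ for all argument types $\rho$. If `accept` has a derivation of size $N$ from $A$, then $\mathcal H(A,B)$ has a $(k-1,l)$-refutation of size at most $(ND)^c$, where $c$ depends only on $k$ and $l$.*

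The proof is in Appendix A. Terms in a derivation can be nested arbitrarily deeply, so they cannot be translated along their syntax. Instead, a term is described by the atoms already derived about it, and the recursion follows its type.

**Lemma 2.** *For all $B$ and all $d,r\ge1$, there is a $(d+1)$-order program $\mathsf U$ defining $\mathrm{NoHom}(B)$ with the following property. If $\mathcal H(A,B)$ has a $(d,r)$-refutation of size $s$, then `accept` has a plain derivation of size $O(s^4)$ from $A$.*

The rest of this section proves Lemma 2. The program guesses a refutation backwards. Without negation it cannot test whether two relations are equal. We therefore represent each literal twice: by a *key*, and by a *lock*, which is a predicate that accepts this key.

### 4.1 Representing Formulas

Let $K_0$ be a sequence of $r+1$ copies of $\iota$. For $1\le j\le d$, let $K_j$ be the sequence of types
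$$(K_0\to o,\ \dots,\ K_{j-1}\to o).$$
The type $K_j\to o$ has order $j+1$. A *pair of depth $j$*, where $j<d$, consists of a key of types $K_j$ and a lock of type $K_j\to o$.

For $j\ge 1$, we write $S_0,\dots,S_{j-1}$ for the components of a sequence $S$ of types $K_j$. In the rules below, `X`, `K` and `T` are sequences of variables of types $K_0$, $K_i$ and $K_j$, where $i<d$ and $1\le j<d$. The predicate `none_i`, of type $K_i\to o$, has no rules.

```
same X X.
all_j T.
or_i P Q K    ← (P K).
or_i P Q K    ← (Q K).
also_ij L K T ← (L T), (T_i K).          (i < j)
```

Let `∅` denote a sequence `none_0 none_1 …` of the required length. Let $\ell=(\kappa,\lambda)$ be a pair of depth $i$. We use three notations.

- $S+\ell$ is the sequence $S$ with $S_i$ replaced by `(or_i λ S_i)`.
- $\mathit{init}_j$ is the pair (`∅`, `all_j`) of depth $j\ge1$.
- For a pair $(T,L)$ of depth $j>i$, the pair $(T,L)\oplus\ell$ has key $T+\ell$ and lock `(also_ij L κ)`.

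Fix, for every clause, an order in which its members are written. The *shape* of a small literal is its written form with the elements of $A$ replaced by blanks. There are finitely many possible shapes, each with at most $r$ blanks. The program has an individual constant $c_\theta$ for each shape $\theta$.

The key $\kappa$ of a small literal is $c_\theta$, followed by the contents of its blanks, padded with $c_\theta$. Its lock is `(same κ)`. A literal $\neg\{\ell_1,\dots,\ell_p\}$ of depth $j\ge1$ is represented by the pair $\mathit{init}_j\oplus\ell_1\oplus\cdots\oplus\ell_p$, where we identify literals with their pairs. A clause $C=\{\ell_1,\dots,\ell_p\}$ is represented by the sequence $\mathit{code}(C)=\emptyset+\ell_1+\cdots+\ell_p$, of types $K_d$.

### 4.2 The Program and its Soundness

The main predicate is `go S N Z`. The sequences `S` and `N` have types $K_d$. The first is the clause to be derived, and the second collects a subclause of it. The sequence `Z` consists of *registers* $Z_j=(T^j,L^j)$, one pair of each depth $1\le j<d$. In `Z⁰`, register $j$ contains $\mathit{init}_j$.

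An *operand* is either a register, or the pair of a shape whose blanks are filled with individual variables. It is *negative* if it is a register or its shape begins with $\neg$. For a negative operand $\ell$ we define a sequence $S+\ell^*$ and a test $\ell^*\subseteq S$.

- If $\ell$ is a shape $\neg\{\ell_1,\dots,\ell_p\}$, then $S+\ell^*$ is $S+\ell_1+\cdots+\ell_p$. The test consists of the atoms $(S_0\ \kappa)$ for the keys $\kappa$ of $\ell_1,\dots,\ell_p$.
- If $\ell$ is register $j$, then $S+\ell^*$ replaces $S_i$ by $(\mathtt{or}_i\ T^j_i\ S_i)$ for each $i<j$. The test is $(L^j\ S_0\cdots S_{j-1})$.

The program $\mathsf U$ has the following rules, for all registers $j$ and all operands $\ell=(\kappa,\lambda)$, where $i$ is the depth of $\ell$.

```
(start)    accept   ← go ∅ ∅ Z⁰.
(reset)    go S N Z ← go S N Z[j := init_j].
(extend)   go S N Z ← go S N Z[j := Z_j ⊕ ℓ].             (i < j)
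(keep)     go S N Z ← (S_i κ), (go S (N+ℓ) Z).
(restart)  go S N Z ← go N ∅ Z⁰.
(cut)      go S N Z ← (go (S+ℓ) N Z), (go (S+ℓ*) N Z).    (ℓ negative)
(middle)   go S N Z ← (S_i κ), ℓ* ⊆ S.                    (ℓ negative)
(hyp)      go S N Z ← G, (S_0 κ_1), …, (S_0 κ_p).
```

There is one rule (hyp) for each form of hypothesis, with variables in place of the elements of $A$. Here $\kappa_1,\dots,\kappa_p$ are the keys of its literals. The guard `G` is the input atom $R\,\bar X$ for (H3), and is absent otherwise. The program is finite and has order $d+1$.

Suppose that $h$ is a homomorphism from $A$ to $B$. We show that $\mathsf U$ rejects $A$. Extend $h$ arbitrarily to the program constants, and define the following notions by induction on depth.

- A value of types $K_0$ is *satisfied* if it begins with some $c_\theta$, and its next entries, inserted in $\theta$, give a literal that is true under $h$.
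- A relation of type $K_j\to o$ is *hit* if it contains a satisfied value.
- A value of types $K_j$, $j\ge1$, is *hit* if some component is hit, and *satisfied* otherwise.

Give the input predicates and the predicates of Section 4.1 their least meanings, and make `accept` false. Make `go S N Z` true exactly when $S$ is hit, or $N$ is hit, or some register has both its key and its lock hit. This relation is monotone. It remains to check that we have a model.

The body of (start) is false. For the other rules, assume that the head is false. Then, for every operand $(\kappa,\lambda)$ of depth $i$:

- (a) If $\lambda$ is hit, then $\kappa$ is satisfied.
- (b) If a sequence $R$ is not hit and $(R_i\ \kappa)$ holds, then $\kappa$ is not satisfied, and so $\lambda$ is not hit.

We show that some body atom is false.

*Reset and restart.* This is immediate, since `∅` is not hit.

*Extend.* Suppose that the new lock is hit. Then some $R$ that is not hit satisfies $(L^j\ R)$ and $(R_i\ \kappa)$. So $L^j$ is hit, and hence $T^j$ is not. By (b), $\lambda$ is not hit. Thus the new key is not hit, and the body is false.

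*Keep.* If $(S_i\ \kappa)$ holds, then $N+\ell$ is not hit, by (b).

*Cut.* If $\kappa$ is not satisfied, then $S+\ell$ is not hit, by (a). If $\kappa$ is satisfied, then either $\ell$ is a shape none of whose members has a satisfied key, or it is a register whose key is not hit. In both cases $S+\ell^*$ is not hit.

*Middle.* If $(S_i\ \kappa)$ holds, then $\kappa$ is not satisfied. For a shape, some member then has a satisfied key, and the test fails by (b). For register $j$, the key $T^j$ is hit, so $L^j$ is not. The sequence $S_0\cdots S_{j-1}$ is satisfied, so $L^j$ does not contain it.

*Hyp.* If `G` holds, then some $\kappa_q$ is satisfied, because $h$ is a homomorphism. So $(S_0\ \kappa_q)$ fails by (b).

Hence `accept` is false in the least model.

### 4.3 Simulating Refutations

Consider a $(d,r)$-refutation of size $s$. Say that a sequence of terms $S$ *holds* a literal of depth $i$ if $S_i$ is built by `or_i` from terms that include the lock of this literal. All sequences below are built by $O(s)$ such operations. We read rules from head to body, and use three procedures.

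*Testing.* If $S$ holds $\ell=(\kappa,\lambda)$, then $(S_i\ \kappa)$ is derivable. If $S$ holds all members of $T$, then the test $(\neg T)^*\subseteq S$ is derivable.

Both statements follow by induction on depth. The second test unfolds into tests of the first kind for the members of $T$. The first reduces through `or_i` to $(\lambda\ \kappa)$. For a small literal, this is an instance of the rule for `same`. For any other literal $\neg T$, it is a test of the second kind, because $\kappa$ holds all members of $T$. Each test takes $O(s^2)$ atoms.

*Loading.* Every literal can be made the value of an operand, without changing `S` or `N`. For a small literal we instantiate variables. For a literal of depth $j\ge1$ we reset register $j$, and then load each member in order and apply (extend). Loading a member changes only registers below $j$. The number of steps is linear in the size of the literal.

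*Jumping.* Let $G_C$ be the atom `go code(C) ∅ Z⁰`. If $S$ holds all members of $C$, then `go S ∅ Z` reduces to $G_C$: load and keep the members of $C$ in order, and restart. The atom $G_C$ depends only on $C$, so it needs to be derived only once.

We now derive $G_C$ for each line $C$ of the refutation in turn.

- For a hypothesis, use (hyp).
- For excluded middle $T\cup\{\neg T\}$, load $\neg T$ and use (middle).
- For a weakening, jump to the premise.
- For a cut on $\neg T$, load $\neg T$ and use (cut). The two new sequences hold $C\cup\{\neg T\}$ and $C\cup T$ respectively, so we can jump to the two premises.

Each line takes $O(s)$ steps and tests. Finally, (start) gives `accept` from $G_\emptyset$. The total size is $O(s^4)$.

If $A$ has no homomorphism to $B$, then a $(1,r)$-refutation exists. Indeed, for every map $g:A\to B$, the clause $\{y_{a,g(a)}:a\in A\}$ weakens a hypothesis (H3), and case analysis on all elements gives $\emptyset$. So $\mathsf U$ defines $\mathrm{NoHom}(B)$. This proves Lemma 2. ∎

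## 5 An Exponential Speed-Up at Every Order

Fix $k\ge2$ and put $d=k-1$. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

A program for $Q$ may treat the vertices of an `arc`-walk as distinct, since otherwise there is a cycle and accepting is correct. From $m$ distinct vertices we obtain $\exp_d(m)$ numbers of order $d$. An array indexed by these numbers has order $k$, so a $(k+1)$-order program can pass it as an argument and use it to add up equations. We choose $m$ just large enough for this. It will then be too small to help any $k$-order program.

### 5.1 Counting Along a Path

We construct a $(k+1)$-order program $\mathsf F$. It contains the usual first-order rules that accept when `arc` has a cycle. It also guesses a walk:

```
accept            ← walk nolink X X.
walk W X Y        ← (arc Y Z), (walk (link W Y Z) X Z).
walk W First Last ← run_0 nocell zero_d zero_d.
link W Y Z Y Z.
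link W Y Z U V    ← (W U V).
```

The predicates `nolink` and `nocell` have no rules. Every predicate defined from here on takes `W First Last` as its first three arguments. These are passed on unchanged, and we omit them.

Suppose that the walk has $m$ vertices, all distinct. These vertices, in order, are the *numerals* of level 0. For $1\le j\le d$ and $0\le i<\exp_j(m)$, the numeral of level $j$ for $i$ is `succ_j` applied $i$ times to `zero_j`. It has order $j$. It relates a position, which is a numeral of level $j-1$, to one of the constants `0` and `1`. Position 0 is the most significant. We use these abbreviations:

| | level $0$ | level $j\ge1$ |
|---|---|---|
| `last(X)` | `X ≈ Last` | `(full_j X 1)` |
| `more(X)` | `(W X X')`, with `X'` new | `(full_j X 0)` |
| `X⁺` | `X'` | `(succ_j X)` |

We also write `zero_0` for `First`. The following rules are included for $1\le j\le d$ and all bits `b`, `c`, with sums and products evaluated modulo 2. In the rules for `agree` and `equal`, the arguments `N` and `M` have level $d$.

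```
zero_j X 0.
carry_j N X 1     ← last(X).
carry_j N X (b·c) ← more(X), (N X⁺ b), (carry_j N X⁺ c).
succ_j N X (b+c)  ← (N X b), (carry_j N X c).
full_j N (b·c)    ← (N zero_{j-1} b), (carry_j N zero_{j-1} c).

equal N M         ← agree N M zero_{d-1}.
agree N M X       ← last(X), (N X V), (M X V).
agree N M X       ← more(X), (N X V), (M X V), (agree N M X⁺).
```

**Lemma 3.** *Let `N` be the numeral of level $j\ge1$ for $i$, and let `X` be the numeral of level $j-1$ for $x$. Then:*

- *`(N X b)` is derivable exactly when `b` is digit $x$ of $i$;*
- *`(carry_j N X b)` is derivable exactly when `b` is the product of the digits after position $x$;*
- *`(full_j N b)` is derivable exactly when `b` is the product of all digits.*

*These atoms have plain derivations that use only numerals of lower levels and numerals of level $j$ up to $i$. On numerals of level $d$, `equal` is equality.*

*Proof.* We use induction on $j$, and within it on $i$. By the statement for level $j-1$, or directly for level 0, `last(X)` holds only at the last position. At every other position `more(X)` holds, and `X⁺` is the next numeral.

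The first statement is clear for $i=0$. Given the first statement for $i$, the second follows by induction from the last position to the first, and the third follows at once. The rule for `succ_j` is binary incrementation, so it gives the first statement for $i+1$. Finally, `agree` compares all digits from `X` onwards. ∎

### 5.2 Adding Equations with a Queue

A *configuration* is a word of elements together with a bit. A *move* removes a prefix of the word and appends a suffix:

| removes | appends | condition | effect on the bit |
|---|---|---|---|
| nothing | $x_1x_2x_3x_4$ | $e_b\ x_1x_2x_3x_4$ | adds $b$ |
| $xx$ | nothing | none | none |
| $x$ | $x$ | none | none |
| $xy$ | $yx$ | none | none |

A *schedule* is a sequence of moves from the empty word with bit 0 to the empty word with bit 1. Its *length* is the total number of appended letters. A schedule of length $L$ has at most $2L$ moves.

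Under any solution of the equations, the values of the letters in the word always sum to the bit. So a schedule exists only if the system is unsolvable.

Conversely, an unsolvable system on $n$ elements has $q\le n+1$ equations that sum to $0=1$. Append them all. Now the bit is 1 and each element occurs an even number of times. One pass through the word, using the last two moves, exchanges any chosen pair of neighbours. At most $(4q)^2$ passes sort the word, and then it cancels completely. This schedule has length at most $\mu(n)=(4n+5)^3$.

The program stores the word in an array `F`, from index `J` up to but excluding index `I`. Indices are numerals of level $d$, and the bit is the subscript of `run`.

```
put F I X J X ← (equal I J).
put F I X J Y ← (F J Y).
run_1 F J I   ← (equal J I).
```

Write $I^{+t}$ for `succ_d` applied $t$ times to $I$. Consider a bit $c$ and a move that removes $U_1\cdots U_p$, appends $V_1\cdots V_q$, has condition $G$, and changes $c$ to $c'$. For each of these, $\mathsf F$ has the rule
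$$\begin{aligned}\mathtt{run}_c\ F\ J\ I\ \leftarrow\ & G,\ (F\ J\ U_1),\dots,(F\ J^{+(p-1)}\ U_p),\\ &\mathtt{more}(I),\dots,\mathtt{more}(I^{+(q-1)}),\ (\mathtt{run}_{c'}\ F_q\ J^{+p}\ I^{+q}),\end{aligned}$$
where $F_0=F$ and $F_{t+1}=(\mathtt{put}\ F_t\ I^{+t}\ V_{t+1})$. The array has order $d+1=k$, so $\mathsf F$ has order $k+1$.

**Lemma 4.** *The program $\mathsf F$ accepts only databases in $Q$, and has polynomial cost on every database that it accepts. It accepts whenever there are an `arc`-path with $m$ vertices and a schedule of length less than $\exp_d(m)$.*

*Proof.* If `arc` has a cycle, all claims are clear. So assume that it has none. Every walk then has distinct vertices, and Lemma 3 applies.

Follow the `run` atoms of a plain derivation, starting from `accept`. They satisfy the following invariant: $J\le I$ are numerals, and $F$ relates each numeral below $I$ to exactly one element and every other numeral to none. Indeed, the `more` atoms prevent $I$ from overflowing. Reading at index $I$ fails, so $J$ never passes $I$. Each step thus performs a move, and the derivation describes a schedule of length $L<\exp_d(m)$. In particular, the database is in $Q$.

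Conversely, such a schedule and path give a plain derivation. The arguments of its atoms are individuals, the $m$ successive values of `W`, the $L+1$ successive arrays, numerals of levels below $d$, and numerals of level $d$ up to $L$. Arities are bounded, so its size is polynomial in $|A|+L+\exp_{d-1}(m)$.

Now let $A$ be accepted. Take a shortest schedule, so that $L\le\mu(|A|)$. Shorten the path to the least $m\ge1$ with $L<\exp_d(m)$. Then either $m=1$, or
$$\exp_{d-1}(m)\le\exp_{d-1}(2^{m-1})=\exp_d(m-1)\le L .$$
So the cost is polynomial in $|A|$. ∎

### 5.3 The Lower Bound

For odd $w$, let $n=2w^2$, and let $m\ge 1$ be least with $\mu(n)<\exp_d(m)$. Let $A_w$ be the disjoint union of $T_w$ and an `arc`-path with $m$ vertices. Then $|A_w|=n+O(\log n)$, and $\mathsf F$ accepts $A_w$.

**Lemma 5.** *Let $\delta=\gamma/(2k)$. If a $k$-order program $\mathsf P$ accepts every $A_w$, and accepts only databases in $Q$, then its cost on $A_w$ is at least $2^{|A_w|^\delta}$ for all large $w$.*

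*Proof.* Let $\mathsf P_m$ be $\mathsf P$ together with the facts of the path. Thus the vertices become program constants and `arc` becomes a defined predicate. The disjoint union of $Z$ and the path is not in $Q$, so $\mathsf P_m$ rejects $Z$. A derivation of $\mathsf P$ from $A_w$, say of size $N$, is a derivation of $\mathsf P_m$ from $T_w$.

The rule lengths and arities of $\mathsf P_m$ are bounded independently of $m$. Lemma 1 and Fact 1 therefore give
$$(ND)^c\ge2^{n^{\gamma/d}}$$
for a constant $c$.

It remains to bound $D$. There are $m+O(1)$ individuals in $\mathsf P_m\cup Z$, and argument types have order at most $d$. Counting all relations of each type gives $D\le\exp_d(m^a)$ for a constant $a$ and all large $m$. By the minimality of $m$, we have $\exp_d(m-1)\le\mu(n)$, and so $\exp_{d-1}(m-1)=O(\log n)$.

If $d=1$, this gives $\log D=O((\log n)^a)$. If $d\ge2$, then, since $m$ tends to infinity,
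$$\log\log D\le\exp_{d-2}(m^a)=o\big(\exp_{d-2}(2^{m-1})\big)=o(\log n).$$
In both cases $\log D=n^{o(1)}$. Hence $\log N\ge n^{\gamma/d}/c-n^{o(1)}$, which exceeds $|A_w|^\delta$ for large $w$. ∎

*Proof of Theorem 2.* Take the union of $\mathsf F$ and the second-order program of Lemma 2 for $\mathrm{NoHom}(Z)$, with their auxiliary predicates renamed apart. Additional constants affect neither soundness proof, so the union defines $Q$. Lemma 4 gives part 1, and Lemma 5 gives part 2. The query defined by $\mathsf F$ alone is in $\mathrm{Poly}_{k+1}$ by Lemma 4, and is not in $\mathrm{Poly}_k$ by Lemma 5. ∎

## 6 Future Work

Charalambidis et al. (2019) matched each order with a level of exponential time, and Theorem 1 matches it with a depth of propositional proofs. Linear recursion turns the time classes into space classes (Charalambidis et al. 2026). It is natural to ask whether, for negation-free programs, it similarly corresponds to a space measure on refutations.

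Two other questions remain. One is to close the constant factor between $\varepsilon/k$ and $1/(k-1)$ in Theorem 4. The other is whether our lower bounds survive the memoization of non-ground atoms.

## References

Atserias, A. and Dalmau, V. 2008. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences* 74.

Atserias, A. and Ochremiak, J. 2019. Proof complexity meets algebra. *ACM Transactions on Computational Logic* 20.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in Higher-Order Datalog. arXiv:2507.20251.

Charalambidis, A., Kostopoulos, B. and Rondogiannis, P. 2026. From time to space: the impact of linearity in Higher-Order Datalog. arXiv:2606.02394.

Charalambidis, A., Nomikos, C. and Rondogiannis, P. 2019. The expressive power of Higher-Order Datalog. *Theory and Practice of Logic Programming* 19. arXiv:1907.09820.

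Charalambidis, A., Rondogiannis, P. and Symeonidou, I. 2017. Equivalence of two fixed-point semantics for definitional higher-order logic programs. *Theoretical Computer Science* 668.

Dawar, A. 1998. A restricted second order logic for finite structures. *Information and Computation* 143.

Dawar, A., Richerby, D. and Rossman, B. 2008. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Annals of Pure and Applied Logic* 152.

Galesi, N., Itsykson, D., Riazanov, A. and Sofronova, A. 2023. Bounded-depth Frege complexity of Tseitin formulas for all graphs. *Annals of Pure and Applied Logic* 174.

Grädel, E., Grohe, M., Pago, B. and Pakusa, W. 2019. A finite-model-theoretic view on propositional proof complexity. *Logical Methods in Computer Science* 15.

Håstad, J. 2020. On small-depth Frege proofs for Tseitin for grids. *Journal of the ACM* 68.

Håstad, J. and Risse, K. 2022. On bounded depth proofs for Tseitin formulas on the grid; revisited. In *FOCS*. Full version: arXiv:2209.05839.

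Jones, N. D. 2001. The expressive power of higher-order types or, life without CONS. *Journal of Functional Programming* 11.

Kobayashi, N. 2009. Model-checking higher-order functions. In *PPDP*.

Kolaitis, P. G. and Vardi, M. Y. 2000. Conjunctive-query containment and constraint satisfaction. *Journal of Computer and System Sciences* 61.

Krajíček, J. 2019. *Proof Complexity*. Cambridge University Press.

Wadge, W. W. 1991. Higher-order Horn logic programming. In *International Symposium on Logic Programming*.

## Appendix A Proof of Lemma 1

Let $\alpha_1,\alpha_2,\dots$ be the derivation from $A$, and let $M$ be the least model of $\mathsf P\cup B$. In this proof, *terms* are ground terms over $\mathsf P\cup A$, and *values* belong to the domains of $\mathsf P\cup B$. We describe a term by its uses in the derivation. Kobayashi (2009) extracts intersection types from finite computations in a similar way.

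A value $e$ *fits* a term $u$ of the same argument type in three cases: the type is a predicate type; $u\in A$ and $e\in B$; or $u=e$ is a constant of $\mathsf P$. Whenever we pair terms with values below, we assume that they fit.

**The clauses.** We define a clause $\mathrm{Out}_t(u,e)$. Informally, it says that what is known about $u$ before step $t$ is not mapped into $e$. For sequences, $\mathrm{Out}_t(\bar u,\bar e)$ is the union of the clauses $\mathrm{Out}_t(u_i,e_i)$. The definition is by recursion on the type.

- If $u\in A$, the clause is $\{y_{u,e}\}$. If $u$ is an individual constant of $\mathsf P$, it is $\emptyset$.
- If $u$ is a table of predicate type, it is
$$\{\neg\mathrm{Out}_t(\bar g,\bar f)\ :\ \bar g\text{ is a row of }u,\ \ e\,\bar f=\mathit{false}\}.$$
- For any other $u$, it is
$$\{\neg\mathrm{Out}_s(\bar w,\bar f)\ :\ s<t,\ \ \alpha_s=u\,\bar w,\ \ e\,\bar f=\mathit{false}\}.$$

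For tables the clause does not depend on $t$, and we omit the subscript. In all cases, $\mathrm{Out}_s(u,e)\subseteq\mathrm{Out}_t(u,e)$ when $s\le t$.

If $u$ has order 1, each literal negates a set of at most $l$ variables, and so is small. By induction, a term of order $j$ gives a clause of depth at most $\max(j,1)$. So all these clauses have depth at most $k-1$.

For $t=1,2,\dots$ we derive all clauses of the following two kinds.

- **(A)** $\mathrm{Out}_t(\bar u,\bar e)$, where $\alpha_t=\mathsf p\,\bar u$ for a predicate constant $\mathsf p$, and $M(\mathsf p)\,\bar e=\mathit{false}$.
- **(B)** $\mathrm{Out}_{t+1}(u,e)\cup\mathrm{Out}_t(\bar w,\bar f)$, where $\alpha_t=u\,\bar w$ for a term $u$ of an argument type, and $e\,\bar f=\mathit{false}$.

This suffices: `accept` is false in $M$, so (A) for this atom is the empty clause.

If $u$ is not a table, then (B) weakens excluded middle, by the definition of $\mathrm{Out}_{t+1}$. If $u$ is a table, then $\alpha_t$ is justified by a lookup. We treat this remaining case, and (A), according to the justification of $\alpha_t$.

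**Facts.** Here (A) is a hypothesis (H3).

**Lookups.** Suppose first that $u$ covers $g$ at step $t$. We claim that any derived clause $C\cup\mathrm{Out}(g,e)$ yields $C\cup\mathrm{Out}_t(u,e)$. For individuals the two clauses coincide. Otherwise, each literal of $\mathrm{Out}(g,e)$ is $\neg\mathrm{Out}(\bar z,\bar f)$, where $e\,\bar f=\mathit{false}$ and $u\,\bar z=\alpha_s$ for some $s<t$. Cut this literal against (B) for $\alpha_s$. The cuts add only literals of $\mathrm{Out}_t(u,e)$, and a weakening proves the claim.

Now let $\alpha_t=H\,\bar u$ be justified by the tables $\bar g$. If $H$ is a predicate constant, start from $\mathrm{Out}(\bar g,\bar e)$, which is (A) for the earlier atom $H\,\bar g$. If $H$ is a table and $e\,\bar f=\mathit{false}$, start from $\mathrm{Out}(H,e)\cup\mathrm{Out}(\bar g,\bar f)$, which weakens excluded middle. Applying the claim to each argument gives (A) in the first case and (B) in the second.

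**Rules.** Let $\alpha_t=\mathsf p\,\bar u$ come from a rule under the ground substitution $\sigma$, and let $M(\mathsf p)\,\bar e=\mathit{false}$. Let $\eta$ assign $\bar e$ to the head variables, and any value that fits $Y\sigma$ to each remaining variable $Y$. Put
$$\Gamma=\bigcup_V\mathrm{Out}_t(V\sigma,\eta(V)),$$
where $V$ ranges over the variables of the rule. It is enough to derive $\Gamma$ for every such $\eta$. The remaining variables have type $\iota$, so case analysis on those $Y\sigma$ that belong to $A$ then gives (A).

Write $[\![E]\!]$ for the value of $E$ under $M$ and $\eta$. The head of the rule is false and $M$ is a model, so some member of the body is false.

Suppose that it is an equation. Its sides have the same image under $\sigma$ and different values under $\eta$. Since values fit, both sides are variables, and their common image is an element of $A$. Then $\Gamma$ weakens a hypothesis (H2).

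Otherwise we use the following statement.

- **(C)** Let $E$ be a body atom other than an equation, or an argument of predicate type occurring at any depth in one. If $s<t$, $\alpha_s=(E\sigma)\,\bar w$ and $[\![E]\!]\,\bar f=\mathit{false}$, then $\Gamma\cup\mathrm{Out}_s(\bar w,\bar f)$ is derivable.

For the false body atom, with $\bar w$ empty, (C) gives $\Gamma$.

We prove (C) by induction on $E$. Write $E=H\,E_1\cdots E_p$, where $H$ is a constant or a variable, and let
$$\Delta=\mathrm{Out}_s(\bar w,\bar f)\ \cup\ \bigcup_{i=1}^p\mathrm{Out}_s(E_i\sigma,[\![E_i]\!]).$$
If $H$ is a constant, then $\Delta$ is a clause (A) for $\alpha_s$. If $H$ is a variable, then $\mathrm{Out}_{s+1}(H\sigma,\eta(H))\cup\Delta$ is a clause (B) for $\alpha_s$, and its first part is contained in $\Gamma$. In both cases we obtain $\Gamma\cup\Delta$.

It remains to remove each $\mathrm{Out}_s(E_i\sigma,[\![E_i]\!])$. If $E_i$ is a variable, this clause is contained in $\Gamma$. If $E_i$ is an individual constant, it is empty. Otherwise $E_i\sigma$ is not a table. Each literal is then $\neg\mathrm{Out}_{s'}(\bar w',\bar f')$, where $s'<s$, $\alpha_{s'}=(E_i\sigma)\,\bar w'$ and $[\![E_i]\!]\,\bar f'=\mathit{false}$. The induction hypothesis gives $\Gamma\cup\mathrm{Out}_{s'}(\bar w',\bar f')$, and a cut removes the literal. This proves (C).

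**Size and depth.** All implicit constants here depend only on $k$ and $l$. Each clause $\mathrm{Out}_t(u,e)$ has at most $ND^l$ literals and is nested at most $k$ deep, so it has size $(ND)^{O(1)}$. There are $(ND)^{O(1)}$ instances of (A), (B) and (C), and each takes $(ND)^{O(1)}$ steps. Every line is contained in a union of boundedly many Out-clauses and hypotheses. So the refutation has depth at most $k-1$ and size $(ND)^{O(1)}$. ∎

## Appendix B Short Refutations of Linear Systems

We use the standard representation of parities by nested blocks (see Håstad and Risse 2022, Section 1.2). Galesi et al. (2023) prove upper bounds of this kind for Tseitin formulas. We give a direct proof for arbitrary systems and for our measure of depth.

**Lemma 6.** *Fix $d\ge1$. If $A$ is an unsolvable system with $n$ elements, then $\mathcal H(A,Z)$ has a $(d,1)$-refutation of size $2^{O(n^{1/d})}$.*

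*Proof.* Let $b=\lceil n^{1/d}\rceil$. Make the elements of $A$ the leaves of a tree, all at distance $d$ from the root, in which each node has at most $b$ children. All sums are modulo 2.

For $S\subseteq A$ and a bit $c$, the clause $\mathrm{Ne}(v,S,c)$ will say that the values of the elements of $S$ below node $v$ do not sum to $c$. For a leaf $a\in S$, it is $\{y_{a,c}\}$. For a leaf outside $S$, it is $\emptyset$ if $c=0$ and $\{\neg\emptyset\}$ if $c=1$. For a node $v$ with children $v_i$, and a vector $\bar c$ of bits, put
$$\mathrm{Vec}(v,S,\bar c)=\bigcup_i\mathrm{Ne}(v_i,S,c_i),\qquad \mathrm{Ne}(v,S,c)=\Big\{\neg\mathrm{Vec}(v,S,\bar c):\sum_i c_i\ne c\Big\}.$$
At the root we use only Vec. All these clauses then have depth at most $d$ and size $2^{O(b)}$. Say that the equation $(S,c)$ is *established* when $\mathrm{Vec}(\mathit{root},S,\bar c)$ has been derived for all $\bar c$ whose sum is not $c$.

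*Clauses without variables.* A true clause without variables is derivable in polynomial size. It contains some $\neg T$ with $T$ false. Every member of $T$ negates a smaller true clause, so by induction it can be cut from $T\cup\{\neg T\}$. Likewise, all members of a derived false clause without variables can be cut. Thus $(\emptyset,0)$ can be established, and establishing $(\emptyset,1)$ yields a refutation.

*Adding an equation.* At most $n+1$ equations of $A$ sum to $0=1$. So it suffices to add one equation to an established $(S,c)$ in size $2^{O(b)}$. Let this equation be $e_t\,\bar a$. Let $E$ be the set of elements occurring an odd number of times in $\bar a$, and let $S'=S\mathbin{\triangle}E$.

For an assignment $\beta$ of bits to the elements of $\bar a$, let $\Gamma=\{y_{a,\beta(a)}:a\text{ occurs in }\bar a\}$. By case analysis, it is enough to derive $\Gamma\cup\mathrm{Vec}(\mathit{root},S',\bar c')$ for every $\beta$ and every $\bar c'$ whose sum is not $c+t$.

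If $\beta$ violates the equation, then $\Gamma$ is a hypothesis. Otherwise, let $\tau(v)$ be the sum of $\beta$ over the elements of $E$ below $v$, so that $\tau(\mathit{root})=t$. We claim the following for every node $v$ other than the root and every bit $x$.

> Any derived clause $C\cup\mathrm{Ne}(v,S,x)$ yields $C\cup\Gamma\cup\mathrm{Ne}(v,S',x+\tau(v))$. The same holds with $S$ and $S'$ exchanged.

We use induction on the height of $v$. At a leaf outside $E$, the two Ne-clauses coincide. At a leaf $a\in E$ there are two possibilities. If they are $\{y_{a,\beta(a)}\}$ and $\emptyset$, weakening suffices in both directions. If they are $\{y_{a,1+\beta(a)}\}$ and $\{\neg\emptyset\}$, the required clause weakens (H2) or the excluded middle $\{\neg\emptyset\}$.

At an inner node, consider a literal $\neg\mathrm{Vec}(v,S,\bar x)$ of $\mathrm{Ne}(v,S,x)$, and put $x'_i=x_i+\tau(v_i)$. Start from excluded middle for $\mathrm{Vec}(v,S',\bar x')$. Apply the claim to each child, from $S'$ to $S$. This gives
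$$\Gamma\cup\mathrm{Vec}(v,S,\bar x)\cup\{\neg\mathrm{Vec}(v,S',\bar x')\}.$$
The last literal belongs to $\mathrm{Ne}(v,S',x+\tau(v))$, so a cut replaces the old literal as required. Doing this for all literals proves the claim. At height $j\le d$ it takes $O((b2^b)^j)=2^{O(b)}$ steps.

Finally, given $\bar c'$, put $c_i=c'_i+\tau(v_i)$ for the children $v_i$ of the root. The sum of $\bar c$ is not $c$, so $\mathrm{Vec}(\mathit{root},S,\bar c)$ is available. Applying the claim to each child gives the required clause. ∎
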